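# A Short Convergence Proof of the Uzawa Algorithm for Nonhomogeneous Navier-Stokes Type Problems with Small Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Uzawa algorithm for the steady Navier-Stokes equations with homogeneous boundary values is treated by Temam [1], and geometric rates for finite element versions are given in [2]. Badea [3] allows nonhomogeneous boundary values and replaces incompressibility by a variational inequality on a closed convex set $K$ of pressures. For small data and a small step, Theorem 1 of [3] gives strong convergence of the velocities, weak subsequential convergence of the pressures and, under the inf-sup condition, an explicit geometric rate after finitely many steps. A different, linearized algorithm is analyzed in [4]. For convex saddle point problems, convergence of the primal variable classically follows from the nonexpansiveness of the projection onto $K$. This argument is in [5], Chapter VII, and in [6] for strongly monotone operators.

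In this paper we give a shorter proof of Theorem 1 of [3]. Both parts are read from one error equation. The classical projection argument replaces the three-point identity and the parameter-dependent Young inequality of [3], and the auxiliary operator-valued map of [3] and its estimates are not needed. As in [3], the inf-sup condition turns the decrease of the pressure error into a rate. The new step is a one-line expansion around the viscous term. It gives the constant $C_f$ stated in [3], whereas the computation there gives a larger one, with $4\mathcal N/\nu$ in place of $2\mathcal N/\nu$.

Section 2 describes the problem and an a priori bound on the velocity. In [3], this bound is derived for incompressible flow and then used for every $K$. We prove it when $0\in K$, which includes the Navier-Stokes problem, and otherwise list it as a hypothesis. Section 3 contains the theorem and its proof. It ends with a one-dimensional example showing that, for arbitrary $K$, both parts of the theorem can fail without this hypothesis.

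## 2 Framework for the Navier-Stokes type problem

Let $\Omega\subset\mathbb R^d$, $d\le4$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\nu>0$, $f\in\mathbf H^{-1}(\Omega)$, and $g\in\mathbf H^1(\Omega)$ with $\operatorname{div}g=0$. The model problem is

$$-\nu\Delta u+(u\cdot\nabla)u+\operatorname{grad}p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma. \tag{1}$$

We work with $\hat u=u-g$ and $\hat f=f+\nu\Delta g-(g\cdot\nabla)g$.

Let $V=\mathbf H_0^1(\Omega)$ and $Q=L_0^2(\Omega)$. Any nonzero closed subspaces of these, such as finite element spaces, may be used instead. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2$. On $\mathbf H_0^1(\Omega)$ we use $((u,v))=(\nabla u,\nabla v)$ and $\|v\|=|\nabla v|$, the norm for which the estimates of [3] are valid. The dual norm is $\|\cdot\|_{-1}$, and $\|g\|$ means the full $\mathbf H^1$ norm. Two integrations by parts give $|\operatorname{div}v|^2=\sum_{i,j}(\partial_iv_j,\partial_jv_i)\le\|v\|^2$ for $v\in V$; see also [7].

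Put $b(w,u,v)=((w\cdot\nabla)u,v)$. By the Sobolev and Poincaré inequalities, there is $\mathcal N>0$ such that

$$|b(w,u,v)|\le\mathcal N\|w\|\,\|u\|\,\|v\|\qquad\text{for } w,u\in V\cup\{g\},\ v\in V. \tag{2}$$

Temam's form $\hat b(w,u,v)=\frac12[b(w,u,v)-b(w,v,u)]$ satisfies the same bound on $V^3$, and $\hat b(w,v,v)=0$. As in [1] and [3], we assume throughout that

$$|b(v,g,v)|\le\tfrac\nu2\|v\|^2\qquad\text{for } v\in V. \tag{3}$$

Since $\operatorname{div}g=0$, we have $b(g,v,v)=0$. Hence $\ell(u,v)=b(u,g,v)+b(g,u,v)$ satisfies

$$|\ell(v,v)|\le\tfrac\nu2\|v\|^2,\qquad |\ell(u,v)|\le2\mathcal N\|g\|\,\|u\|\,\|v\|. \tag{4}$$

Set $A(u;v)=\nu((u,v))+\hat b(u,u,v)+\ell(u,v)$. Given a nonempty closed convex set $K\subset Q$, the problem of [3] is to find $(\hat u,p)\in V\times K$ with

$$A(\hat u;v)-(p,\operatorname{div}v)=\langle\hat f,v\rangle\qquad\text{for } v\in V, \tag{5}$$

$$(q-p,\operatorname{div}\hat u)\ge0\qquad\text{for } q\in K. \tag{6}$$

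For $V=\mathbf H_0^1(\Omega)$ and $K=L_0^2(\Omega)$, this is the weak form of (1). The inf-sup condition asks for $\beta>0$ such that

$$\sup_{0\ne v\in V}\frac{(q,\operatorname{div}v)}{\|v\|}\ge\beta|q|\qquad\text{for } q\in Q. \tag{7}$$

It holds for the full spaces [8], but may fail for subspaces.

The a priori bound used in [3], equation (17) there, is

$$\|\hat u\|\le\tfrac2\nu\|\hat f\|_{-1}. \tag{8}$$

It holds whenever $0\in K$. Indeed, (6) with $q=0$ gives $(p,\operatorname{div}\hat u)\le0$, so (4) and (5) give $\frac\nu2\|\hat u\|^2\le A(\hat u;\hat u)\le\langle\hat f,\hat u\rangle$.

## 3 Uzawa algorithm and its convergence

Let $S:Q\to Q'$ be linear and symmetric, with $\langle Sq,q\rangle\ge\eta|q|^2$ and $\|Sq\|_{Q'}\le\sigma|q|$ for some $\eta,\sigma>0$. The inner product $(p,q)_S=\langle Sp,q\rangle$ then satisfies

$$\eta|q|^2\le\|q\|_S^2\le\sigma|q|^2. \tag{9}$$

Given $\rho>0$ and $p^0\in K$, the algorithm determines $(\hat u^{n+1},p^{n+1})\in V\times K$, $n\ge0$, by

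$$A(\hat u^{n+1};v)-(p^n,\operatorname{div}v)=\langle\hat f,v\rangle\qquad\text{for } v\in V, \tag{10}$$

$$(p^{n+1}-p^n,q-p^{n+1})_S+\rho\,(q-p^{n+1},\operatorname{div}\hat u^{n+1})\ge0\qquad\text{for } q\in K. \tag{11}$$

If (10) has several solutions, any of them may be chosen.

**Theorem 1** *Assume (3). Let $(\hat u,p)$ be a solution of (5)-(6) satisfying (8), which is automatic if $0\in K$. Let $(\hat u^n,p^n)$ satisfy (10)-(11), with*

$$0<\rho<\eta\nu\Big(1-\frac{4\mathcal N}{\nu^2}\|\hat f\|_{-1}\Big). \tag{12}$$

*a) Whether or not (7) holds, $\hat u^n\to\hat u$ strongly in $V$, and every subsequence of $(p^n)$ has a weakly convergent subsequence. For each such weak limit $p^*$, the pair $(\hat u,p^*)$ solves (5)-(6). If (5)-(6) has only one solution, the whole sequence $(p^n)$ converges weakly to $p$.*

*b) If (7) holds, there is $\hat N\ge1$ such that, for all $n\ge\hat N$,*

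$$\|p-p^n\|_S^2\le C_{\rm rate}^{\,n-\hat N}\,\|p-p^{\hat N}\|_S^2, \tag{13}$$

$$\|\hat u-\hat u^{n+1}\|^2\le C_{\rm rate}^{\,n-\hat N}\,\frac{\|p-p^{\hat N}\|_S^2}{\rho\delta}, \tag{14}$$

*where*

$$\delta=\nu\Big(1-\frac{4\mathcal N}{\nu^2}\|\hat f\|_{-1}-\frac{\rho}{\nu\eta}\Big),\qquad C_{\rm rate}=1-\frac{\rho\delta}{C_f^2}\in(0,1),$$

$$C_f=\frac{\sigma^{1/2}}{\beta}\Big(\mathcal N+\frac{2\mathcal N}{\nu}\|\hat f\|_{-1}+\nu+2\mathcal N\|g\|\Big).$$

*Proof.* Put $\mu=\frac{2\mathcal N}{\nu}\|\hat f\|_{-1}$ and $M=\mathcal N+\mu+\nu+2\mathcal N\|g\|$. By (8) and (12), we have $\mathcal N\|\hat u\|\le\mu<\nu$ and $\delta=\nu-2\mu-\rho/\eta>0$. Define $e_n,z_n\in V$ and $E_n\in\mathbb R$ by

$$e_n=\hat u-\hat u^{n+1},\qquad ((z_n,v))=(p-p^n,\operatorname{div}v)\ \text{ for } v\in V,\qquad E_n=2((z_n,e_n))-\tfrac\rho\eta\|e_n\|^2.$$

Subtracting (10) from (5) gives the error equation

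$$((z_n-\nu e_n,v))=\hat b(e_n,\hat u,v)+\hat b(\hat u^{n+1},e_n,v)+\ell(e_n,v)\qquad\text{for } v\in V.$$

For $v=e_n$ the middle term on the right vanishes, so $((z_n,e_n))\ge(\frac\nu2-\mu)\|e_n\|^2$ by (2) and (4). That is,

$$E_n\ge\delta\|e_n\|^2. \tag{15}$$

For general $v$, we use (2), (4) and $\mathcal N\|\hat u^{n+1}\|\le\mu+\mathcal N\|e_n\|$ to get

$$\|z_n-\nu e_n\|\le\big(2\mu+\mathcal N\|e_n\|+2\mathcal N\|g\|\big)\|e_n\|\le M\|e_n\|\qquad\text{if }\|e_n\|\le1. \tag{16}$$

Define $B:V\to Q$ by $(Bv,q)_S=(\operatorname{div}v,q)$. Then $\|Bv\|_S^2\le\|v\|^2/\eta$, by (9) and $|\operatorname{div}v|\le\|v\|$. If $P$ is the projection onto $K$ for $(\cdot,\cdot)_S$, then (6) and (11) say that $p=P(p-\rho B\hat u)$ and $p^{n+1}=P(p^n-\rho B\hat u^{n+1})$. Since $P$ is nonexpansive,

$$\|p-p^{n+1}\|_S^2\le\|p-p^n-\rho Be_n\|_S^2\le\|p-p^n\|_S^2-\rho E_n. \tag{17}$$

a) By (15) and (17), $(p^n)$ is bounded and $\sum_n\|e_n\|^2<\infty$. Thus $e_n\to0$, and $z_n\to0$ by (16). Every subsequence of $(p^n)$ has a weakly convergent subsequence, whose limit $p^*$ lies in the closed convex set $K$. As $z_n\to0$, we have $(p-p^*,\operatorname{div}v)=0$ for all $v\in V$, so (5) and (6) remain true with $p^*$ in place of $p$. If the solution is unique, every such $p^*$ equals $p$, and hence $p^n\rightharpoonup p$.

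b) Choose $\hat N\ge1$ with $\|e_n\|\le1$ for $n\ge\hat N$. For these $n$, we expand $\|z_n-\nu e_n\|^2$ and apply (16), then (15). Since $\delta\le\nu-\rho/\eta$ and $\nu\delta\le M^2$, this gives

$$\|z_n\|^2=\|z_n-\nu e_n\|^2-\nu\big(\nu-\tfrac\rho\eta\big)\|e_n\|^2+\nu E_n\le(M^2-\nu\delta)\|e_n\|^2+\nu E_n\le\frac{M^2}{\delta}E_n. \tag{18}$$

By (7) and (9), $\|z_n\|\ge\beta\sigma^{-1/2}\|p-p^n\|_S$. Therefore $E_n\ge\delta\|p-p^n\|_S^2/C_f^2$, and (17) yields

$$\|p-p^{n+1}\|_S^2\le C_{\rm rate}\|p-p^n\|_S^2.$$

Here $0<\rho\delta<\eta\nu^2\le C_f^2$, because $\beta\le1$ and $\eta\le\sigma$. So $0<C_{\rm rate}<1$, and (13) follows. Finally, (15) and (17) give $\rho\delta\|e_n\|^2\le\|p-p^n\|_S^2$, which with (13) proves (14). □

**Remark 1** 1) Adding $g$ to $\hat u$ and $\hat u^n$ gives the same conclusions for the nonhomogeneous velocities, in particular for problem (1).

2) Let $K$ be arbitrary and $q_0\in K$. Subtracting $q_0$ from all pressures and $\operatorname{grad}q_0$ from $\hat f$ preserves (5)-(6) and (10)-(11), and the translated set contains $0$. So the theorem holds for every $K$, without assuming (8), if $\|\hat f\|_{-1}$ is replaced by $\|\hat f-\operatorname{grad}q_0\|_{-1}$ in (12) and in the constants.

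3) By (15) and (17), $\|e_n\|\le R:=\|p-p^0\|_S/\sqrt{\rho\delta}$ for all $n\ge0$. If the first summand $\mathcal N$ in $M$ and $C_f$ is replaced by $\mathcal NR$, the same proof gives (13) and (14) with $\hat N=0$.

The following example is not used in the proof. It shows that (8) cannot simply be omitted from Theorem 1, even when the solution is unique.

**Example 1** Take $\Omega=(-1,1)$, the full spaces $V$ and $Q$, $\nu=1$, $g=0$, $\hat f=0$, $S$ the identity, and any $\rho\in(0,1)$. Then (3), (7) and (12) hold. Integration by parts gives $A(u;v)=(u'-\frac34u^2,v')$. If $\Pi$ denotes subtraction of the mean, (5) and (10) become

$$\Phi(\hat u)=p,\qquad \Phi(\hat u^{n+1})=p^n,\qquad\text{where }\Phi(u)=\Pi\big(u'-\tfrac34u^2\big).$$

For $a\in V$, the operator $L_ay=\Pi(y'-\frac32ay)$ is a bijection from $V$ onto $Q$. Indeed, an integrating factor shows that $y'-\frac32ay=q+c$, $y(\pm1)=0$, is solvable for exactly one constant $c$, and then uniquely. Since $\Phi(u)-\Phi(w)=L_{(u+w)/2}(u-w)$ and $\Phi'(u)=L_u$, the map $\Phi$ is injective and a local diffeomorphism.

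Let $y=1-x^2$. The products $uy$, with $u\in C_c^\infty(\Omega)$ odd, are dense among the odd functions of $L^2(\Omega)$. We can therefore fix such a $u$ for which the odd function $q=L_uy=y'-\frac32uy$ is so close to $\frac\rho3y'$ that $\rho(q,y')>2|q|^2$. Put $p=\Phi(u)$ and, for small $|t|$,

$$u_t=\Phi^{-1}(p+tq),\qquad h(t)=\rho\,(q,u_t')/|q|^2.$$

Then $h(0)=0$, because $q$ is odd and $u'$ is even. Also $h'(0)>2$, because $du_t/dt=y$ at $t=0$. Choose $\varepsilon>0$ with $h(t)/t>2$ for $0<|t|\le\varepsilon$, and let $K=\{p+tq:|t|\le\varepsilon\}$.

For the pair $(u_t,p+tq)$, inequality (6) reads $(s-t)h(t)\ge0$ for all $|s|\le\varepsilon$. This holds only for $t=0$, so $(u,p)$ is the unique solution of (5)-(6). The iterates are $p^n=p+t_nq$ and $\hat u^{n+1}=u_{t_n}$, where $t_{n+1}$ is the point of $[-\varepsilon,\varepsilon]$ nearest to $t_n-h(t_n)$. Starting from $t_0=\varepsilon$, we get $t_n=(-1)^n\varepsilon$. Thus neither the velocities nor the pressures converge.

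## References

1. Temam, R.: Navier-Stokes Equations. Theory and Numerical Analysis. North-Holland, Amsterdam (1977)
2. Chen, P., Huang, J., Sheng, H.: Some Uzawa methods for steady incompressible Navier-Stokes equations discretized by mixed element methods. *J. Comput. Appl. Math.* **273**, 313–325 (2015)
3. Badea, L.: Uzawa algorithm for nonhomogeneous Navier-Stokes type problems. Manuscript
4. Badea, L.: Convergence of the linearized Uzawa and Arrow-Hurwicz methods for saddle point problems perturbed by a Navier-Stokes type operator. arXiv:2612.23198 (2026)
5. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
6. Bertucci, C.: A remark on Uzawa's algorithm and an application to mean field games systems. arXiv:1810.01181 (2018)
7. Nochetto, R.H., Pyo, J.H.: Optimal relaxation parameter for the Uzawa method. *Numer. Math.* **98**, 4, 695–702 (2004)
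8. Girault, V., Raviart, P.-A.: Finite Element Approximation of the Navier-Stokes Equations. Lecture Notes in Mathematics 749, Springer-Verlag, Berlin (1981)
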